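# How Should an Objective Be Split for Distributed ADMM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When every edge of a graph is assigned to its own agent, the Alternating Direction Method of Multipliers (ADMM) reaches consensus in about $\delta^{-1/2}$ iterations, where $\delta$ is the spectral gap. We show that a better splitting of the objective removes this dependence on topology. For every connected graph with $m$ edges and every $k$, we split the objective into trees with at most $k$ edges each and $O(m\log^3 m)$ edges in total. On this splitting, ADMM with a nested schedule of penalties and relaxations halves the error in $\big(1+1/(k\sqrt\delta)\big)(\log m)^{O(\log\log 4k)}$ iterations. The result covers nonquadratic edge potentials, graph interpolation and Laplacian systems. For the consensus problem the last factor improves to $O(\log^2 m)$. Thus the speedup is linear in the size of the agents, and every graph can be handled in $m^{o(1)}$ iterations of nearly linear size. We also prove that the factor $1/(k\sqrt\delta)$ cannot be improved in general, and that with constant parameters no splitting into trees beats $\delta^{-1/2}$ on a bounded-degree graph with a short cycle.

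## I. Introduction

To solve a problem with distributed ADMM [1], one writes the objective as a sum and gives each term to an agent. The agents repeatedly solve local problems and reconcile the variables they share. The same objective can be written as a sum in many ways, and the choice belongs to the user. Convergence theory nearly always takes it as given.

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $m\ge2$ edges. We allow parallel edges but no loops. Let $\mathcal D=\operatorname{diag}(d_i)$ be its degree matrix, $\mathcal A$ its adjacency matrix, $L=\mathcal D-\mathcal A$ its Laplacian, and $\mathcal W=\mathcal D^{-1}\mathcal A$. The spectral gap $\delta$ is the smallest nonzero eigenvalue of $I-\mathcal W$. França and Bento [2] analyzed the consensus problem

$$\min_z\ \frac12\sum_{(i,j)\in\mathcal E}(z_i-z_j)^2 \tag{1}$$

with one agent per edge. They showed that optimally tuned ADMM has convergence time of order $\delta^{-1/2}$, the square root of the relaxation time of the random walk. This proved a conjecture from [3]. They presented the analysis as a first step towards understanding how a decomposable objective should be split.

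That question is our subject. It needs two constraints to be meaningful. The local problems must be easy, since otherwise one agent could take the whole objective. Their total size must also stay close to $m$, so that iterations do not become expensive. We therefore give each agent a *tree* with at most $k$ edges, and we keep the total number of edges nearly linear. A quadratic problem on a tree is solved in linear time by eliminating leaves.

We treat the more general problem

$$\min_z\Big\{f(z)=\sum_{e=(i,j)\in\mathcal E}\phi_e(z_i-z_j)\Big\},\qquad \phi_e\in C^2(\mathbb R),\quad 0<\alpha\le\phi_e''\le1, \tag{2}$$

where each edge has a fixed orientation. The potentials $\phi_e(s)=\frac12(s-b_e)^2$ give all solvable linear systems in $L$. They also give graph interpolation, after the labeled vertices are contracted to one vertex.

Our main result says that, for every graph, every $k$ and fixed $\alpha$, problem (2) can be solved with convergence time

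$$\Big(1+\frac1{k\sqrt\delta}\Big)\,m^{o(1)}. \tag{3}$$

At $k=1$ this is the square root law of [2]. At $k=\delta^{-1/2}$ the topology has disappeared from the bound. Every iteration of our method is an ordinary ADMM iteration. The method differs from stationary ADMM in two ways: the penalty follows a periodic schedule, and an iteration may start from a convex combination of stored iterates.

After reviewing related work in Section II, we describe ADMM for a general splitting in Section III. Our contributions are then the following. (i) In Section IV we associate a quantity, the *defect*, to a splitting, and show that a nested schedule converges quickly whenever the defect is small. (ii) In Section V we construct, for every graph, a splitting into trees with defect $O(\log^2m)$, and deduce (3). (iii) In Section VI we show that (3) is optimal up to the factor $m^{o(1)}$, and that constant parameters cannot attain it. All proofs are in the Appendix.

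## II. Related Work

For a given splitting, linear rates for ADMM are well studied [2, 4–6]. The best general bounds scale with the square root of a condition number. This scaling is optimal for methods that communicate only between neighbors [7], and for proximal methods when an adversary chooses the terms [8]. Our result escapes these lower bounds because we choose the terms.

Several works do vary the splitting. Clusters of nodes are analyzed in [9], and local fusion centers in [10]. Decompositions for the graph fused lasso appear in [11], and reformulations for parallel ADMM are automated in [12]. Writing an objective as a combination of tree-structured terms is standard in graphical models [13]. To our knowledge, none of this work gives a splitting into easy terms that provably beats $\delta^{-1/2}$ on every graph.

The closest precedents concern special geometries. The alternating direction method of Peaceman and Rachford [14] splits a rectangular grid into rows and columns. With a cycle of parameters it converges in logarithmically many steps. The classical proof uses commutativity [15], and there are extensions to some noncommuting difference operators [16]. Averaging along paths also accelerates gossip on grids and random geometric graphs [17]. Theorem 2 below supplies a replacement for rows and columns in an arbitrary graph.

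Laplacian systems can already be solved in nearly linear time, and there are fast parallel and distributed solvers [18–20]. We do not improve their running times. They work with hierarchies of auxiliary graphs, whereas we ask what ADMM iterations can do on one fixed factor graph.

Our proofs borrow several ideas. Routing a random walk along paths underlies lifted Markov chains [21], and comparing Laplacians through paths underlies support theory [22]. The principle that $t$ steps of a reversible walk cover distance only about $\sqrt t$ is due to Varopoulos and Carne [23], and is related to Ball's Markov type [24]. We thin out our paths by effective resistance sampling [25, 26].

The map (7) below is a step of the proximal method of multipliers [27], whose relation to ADMM goes back to Spingarn [28]. Iteration (9) is a standard way to compute a resolvent; see [29]. Lemma 9 is a discrete version of the best response argument of [30], and our recursion resembles algebraic multilevel iteration [31]. Bounded defect is the quadratic form of what interpolation theory calls $K$-closedness [32].

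## III. Distributed ADMM for a General Splitting

A *splitting* consists of a finite set of agents. Agent $a$ holds a connected subgraph $(\mathcal V_a,\mathcal E_a)$ of $\mathcal G$ with at least one edge. It has a *share* $c_{ae}>0$ of each of its edges and a *weight* $w_{ai}>0$ at each of its vertices. We require

$$\sum_a c_{ae}=1,\qquad \sum_a w_{ai}=d_i,\qquad w_{ai}\ge\frac12\sum_{e\in\mathcal E_a,\ e\ni i}c_{ae}. \tag{4}$$

The *width* of the splitting is $\max_a|\mathcal E_a|$ and its *size* is $\sum_a|\mathcal E_a|$. It is a *tree splitting* if every subgraph is a tree. The splitting of [2] has one edge per agent, with all shares and weights equal to one.

Agent $a$ keeps a copy $x_{ai}$ of each variable $z_i$ with $i\in\mathcal V_a$. Define

$$f_a(x_a)=\sum_{e=(i,j)\in\mathcal E_a}c_{ae}\,\phi_e(x_{ai}-x_{aj}),\qquad q_a(x_a)=\sum_{e=(i,j)\in\mathcal E_a}c_{ae}(x_{ai}-x_{aj})^2,$$

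and let $F=\sum_af_a$ and $q=\sum_aq_a$. Norms, gradients and adjoints refer to the inner product $\langle x,x'\rangle=\sum_{a,i}w_{ai}x_{ai}x'_{ai}$. Writing $q(x)=\langle x,Qx\rangle$, we get from (2) and (4) that

$$\alpha Q\preceq\nabla^2F\preceq Q\preceq4I. \tag{5}$$

We identify $z\in\mathbb R^{\mathcal V}$ with the vector of copies $x_{ai}=z_i$. These vectors form a subspace $\mathcal Z$, on which $F(z)=f(z)$, $q(z)=z^\top Lz$ and $\|z\|^2=z^\top\mathcal Dz$. Let $B$ be the orthogonal projection onto $\mathcal Z$, and let $B^\perp=I-B$.

The state of ADMM is a pair $\xi=(z,y)\in\mathcal Z\times\mathcal Z^\perp$, where $y$ is the multiplier. We write $[\xi]_z$ and $[\xi]_y$ for its two parts. One iteration with penalty $\rho>0$ is

$$
\begin{aligned}
x_a&\leftarrow\arg\min_{x_a}\Big\{f_a(x_a)+\frac\rho2\sum_{i\in\mathcal V_a}w_{ai}\big(x_{ai}-z_i+y_{ai}/\rho\big)^2\Big\},\\
z_i&\leftarrow\frac1{d_i}\sum_aw_{ai}x_{ai},\\
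y_{ai}&\leftarrow y_{ai}+\rho\,(x_{ai}-z_i).
\end{aligned}\tag{6}
$$

Messages pass only between an agent and its own vertices. We denote this map by $T_\rho$. The over-relaxed iteration of [2] is $(1-\gamma)I+\gamma T_\rho$.

The fixed points are the pairs $(z^\star,-\nabla F(z^\star))$ with $z^\star$ a minimizer of (2). They form a line, because $z^\star$ is unique up to an additive constant. For $\sigma,\nu>0$ let

$$\|\xi\|_{\sigma,\nu}^2=\sigma\|z\|^2+\|y\|^2/\nu,$$

and let $\operatorname{err}_{\sigma,\nu}(\xi)$ be the distance from $\xi$ to that line in this norm. If a cycle of $t$ iterations halves this error from every state, then repeating the cycle gives an asymptotic rate $\tau\le2^{-1/t}$ per iteration.

## IV. Nesting ADMM over Several Penalties

### A. The defect of a splitting

For $z\in\mathcal Z$ define

$$E_\rho(z)=\min_{x\in\mathcal Z}\big\{q(x)+\rho\|x-z\|^2\big\},\qquad \tilde E_\rho(z)=\min_{x}\big\{q(x)+\rho\|x-z\|^2\big\}.$$

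The first quantity is the cost of smoothing $z$ on the whole graph. The second is the cost when each agent smooths $z$ on its own subgraph, so $\tilde E_\rho\le E_\rho$. The *defect* $K(\rho)$ is the smallest $K$ such that $E_\rho\le K\tilde E_\rho$ on $\mathcal Z$. A small defect means that a vector which looks smooth to every agent is smooth on $\mathcal G$.

For the edge splitting, $Q$ has eigenvalues $0$ and $2$, which gives $K(\rho)=(\rho+2)/(\rho+\delta)$. This is large for small $\rho$, because single edges cannot detect slow variation.

### B. The nested schedule

A small penalty moves $z$ quickly and $y$ slowly, and a large penalty does the opposite. Balancing the two produces the square root. We would like to use both at once, through the map $T_{\sigma,\nu}(z,y)=(Bx,\ y+\nu B^\perp x)$, where

$$x=\arg\min_x\Big\{F(x)+\langle y,x\rangle+\frac\sigma2\|Bx-z\|^2+\frac\nu2\|B^\perp x\|^2\Big\}. \tag{7}$$

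One application reduces the error by a factor of four when

$$\sigma\le\alpha\delta/32,\qquad \nu\ge64. \tag{8}$$

However, (7) decouples among the agents only when $\sigma=\nu$, and then $T_{\rho,\rho}=T_\rho$.

There are two ways to compute $T_{\sigma,\nu}\xi^0$ from ADMM iterations when $\sigma<\nu$. The direct way is

$$\xi^{t+1}=T_{\sqrt{\sigma\nu}}\big((1-\theta)\xi^t+\theta\xi^0\big),\qquad\theta=\sqrt{\sigma/\nu}, \tag{9}$$

which takes about $\sqrt{\nu/\sigma}$ iterations. The second way picks $\rho$ between $\sigma$ and $\nu$, and alternates $T_{\rho,\nu}$ with $T_{\sigma,\rho}$. We will show that this takes about $K(\rho)$ alternations, with only a logarithmic dependence on $\nu/\sigma$. We apply the second way recursively.

**Nested ADMM.** Fix a ladder $\rho_0<\dots<\rho_J$, an integer $r$ and a relaxation $\eta\in(0,1]$. For $0\le i<j\le J$, put $\sigma=\rho_i$ and $\nu=\rho_j$. The map $N_{ij}$ acts on $\xi^0=(z^0,y^0)$ as follows.

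1. If $j=i+1$, run (9) for $r\lceil\sqrt{\nu/\sigma}\,\rceil$ iterations and return the last state.
2. Otherwise, let $b=\lfloor(i+j)/2\rfloor$ and $\rho=\rho_b$. Starting from $z=z^0$, repeat the following updates $r$ times, and then return $N_{bj}(z,y^0)$:

$$
\begin{aligned}
y&\leftarrow(1-\rho/\nu)\,[N_{bj}(z,y^0)]_y+(\rho/\nu)\,y^0,\\
\hat z&\leftarrow(1-\sigma/\rho)\,[N_{ib}(z^0,y)]_z+(\sigma/\rho)\,z^0,\\
z&\leftarrow(1-\eta)z+\eta\hat z .
\end{aligned}\tag{10}
$$

All communication takes place inside the iterations (6). The remaining operations are convex combinations, with coefficients fixed in advance, that each node forms from its own stored values. The storage is $O(\log 2J)$ states.

**Theorem 1 (Convergence of nested ADMM).** *Consider any splitting of (2). Suppose that $\rho_0\le\alpha\delta/32$, $\rho_J\ge64$ and $\rho_{j+1}\ge2\rho_j$ for all $j$. Let $K\ge1$ satisfy $K(\rho_j)\le K$ for $0<j<J$. Set*

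$$h=\lceil\log_2J\rceil,\quad P=\max\{\rho_J,1/\rho_0\},\quad\eta=\alpha/K,\quad r=\lceil20(h+1)\eta^{-1}\ln P\rceil .$$

*Then $N_{0J}$ halves $\operatorname{err}_{\rho_0,\rho_J}$ from every state. The number of ADMM iterations it uses is at most*

$$(2r+1)^{h+1}\max_j\big\lceil\sqrt{\rho_{j+1}/\rho_j}\,\big\rceil .$$

The proof is in Appendix A. The exponent is $\log J$ rather than $J$, because the recursion bisects the ladder.

## V. Splitting a Graph into Trees

It remains to find splittings with small defect. From now on, let

$$\ell=22\ln m,\qquad \underline\rho=\min\big\{1,\ \max\{\delta,\ (3\ell/k)^2\}\big\}.$$

**Theorem 2 (Tree splittings with small defect).** *For every connected graph $\mathcal G$ and every integer $k\ge1$, there is a tree splitting of width at most $k$ and size at most $101\,\ell^3m$ such that*

$$K(\rho)\le720\,\ell^2\qquad\text{for all }\rho\ge\underline\rho .$$

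The proof is in Appendix B, and its idea is as follows. The form $E_\rho$ is the Laplacian of a dense graph, which joins the two ends of a random walk of length about $1/\rho$. We route all these connections through $\mathcal G$ along paths of length $O(\ell/\sqrt\rho)$, using an explicit flow built from two Green's functions.

There are far too many paths to keep. We therefore cut an Euler tour into about $m\sqrt\rho$ segments, and keep only $O(\ell)$ paths per segment on average. Each surviving path, together with the segments at its two ends, gives one tree. This is done at every dyadic scale. The construction is randomized, and takes polynomial time in real arithmetic.

Combining the two theorems gives our main result, proved in Appendix C.

**Theorem 3 (Speedup linear in the width).** *For every connected graph $\mathcal G$ and every $k\ge1$, consider the splitting of Theorem 2. There is a nested schedule, depending only on $m,\delta,k$ and $\alpha$, that halves the error from every state and for every problem (2) in at most*

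$$\Big(1+\frac1{k\sqrt\delta}\Big)\Big(\frac\ell\alpha\Big)^{C\log_2\log_24k} \tag{11}$$

*ADMM iterations. Here $C$ is a universal constant.*

Since $\delta\ge1/(2m^2)$, the choice $k=\lceil\delta^{-1/2}\rceil$ gives $(\alpha^{-1}\log m)^{O(\log\log m)}$ iterations on every graph. For quadratic potentials, each iteration costs $O(m\log^3m)$ operations in total.

For problem (1) the optimal multiplier is known to be zero. This makes the recursion unnecessary, and the overhead becomes polylogarithmic.

**Theorem 4 (The consensus problem).** *Consider problem (1) with the splitting of Theorem 2. Let $K=720\ell^2$, $\sigma=\delta/(9K)$ and $\nu=\underline\rho$. Starting from $(z,0)$, run (9) for*

$$\big\lceil2\sqrt{\nu/\sigma}\,\big\rceil=O\Big(\log m+\frac{\log^2m}{k\sqrt\delta}\Big)$$

*iterations, and then reset the multiplier to zero. This preserves the degree-weighted mean of $z$ and halves the distance from $z$ to consensus.*

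## VI. Comparison with the Square Root Speedup

Theorem 3 departs from [2] by using wider agents and a nonstationary schedule. Neither change can be omitted. The two results below are proved in Appendix D.

Call a method an *ADMM scheme* if each iteration applies some $T_\rho$ to a state whose two parts are affine combinations of the corresponding parts of earlier states. Its output is formed in the same way. This class includes over-relaxation, momentum, arbitrary penalty schedules and the methods of Theorems 3 and 4.

**Theorem 5 (Optimality in the width).** *Let $\mathcal G$ be the $d$-dimensional torus whose side $n$ is a multiple of $8$. For problem (1), there is an initial state $(z,0)$ from which every ADMM scheme, on every splitting of width at most $k$, needs more than $1/(k\sqrt{8d\delta})$ iterations to halve the distance from $z$ to consensus.*

Here the subgraphs need not be trees, and the size is unrestricted. So trees of nearly linear total size attain the best possible worst-case dependence on $k$ and $\delta$, up to the overhead in Theorems 3 and 4.

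**Theorem 6 (Constant parameters).** *Suppose that $\mathcal G$ has a cycle of length $g$ whose vertices have degree at most $d$. Consider problem (1) with any tree splitting, any $\rho>0$ and any $\gamma\in(0,2]$. There is an initial state from which over-relaxed ADMM needs at least $1/(2g\sqrt{d\delta})$ iterations to halve $\operatorname{err}_{\rho,\rho}$.*

On a planar grid, for example, stationary ADMM needs order $\delta^{-1/2}$ iterations from its worst initial state, however the trees, shares and weights are chosen. The edge splitting of [2] already has this order of convergence time.

## VII. Final Remarks

The dependence of distributed ADMM on the spectral gap is largely a consequence of how the objective is split. On every graph, trees with $k$ edges reduce the convergence time by a factor of about $k$, until only a subpolynomial overhead remains (Theorems 3 and 4). No splitting does better in the worst case (Theorem 5), and the gain requires leaving the stationary iteration (Theorem 6).

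The result has limits. Our constants are far too large for the construction to be used as it stands. Finding the splitting takes polynomial rather than nearly linear time, although one splitting serves all potentials on the same graph. The bound (11) also deteriorates as $\alpha\to0$, so it does not cover widely varying edge weights or nonsmooth potentials.

Two questions remain open. We do not know whether the overhead in (11) can be made polylogarithmic. We also do not know whether a schedule of $\rho$ and $\gamma$ alone, without stored iterates, can attain (3) on every graph.

## Appendix A: Proof of Theorem 1

The optimality condition of (7) says that $(z',y')=T_{\sigma,\nu}(z,y)$ if and only if

$$\nabla F(x)=-y'-\sigma(z'-z),\qquad\text{where } x=z'+(y'-y)/\nu . \tag{A1}$$

Since $F$ is invariant under adding constants, (A1) gives $\langle z'-z,\mathbf 1\rangle=0$. All states in a run therefore have the same mean, and hence the same nearest fixed point $(z^\star,y^\star)$.

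All our operations commute with translations. Replacing $F(x)$ by $F(x+z^\star)+\langle y^\star,x\rangle$, we may assume that this fixed point is $0$. Then $\nabla F(0)=0$, the error is the norm of the state, and every $z$ that occurs satisfies $q(z)\ge\delta\|z\|^2$.

Let $\Delta$ denote the difference between two evaluations of $T_{\sigma,\nu}$. By (A1), $\langle\Delta\nabla F(x),\Delta x\rangle=-\langle\Delta\xi',\Delta\xi'-\Delta\xi\rangle_{\sigma,\nu}$. Hence

$$\|\Delta\xi\|_{\sigma,\nu}^2=\|\Delta\xi'\|_{\sigma,\nu}^2+\|\Delta\xi'-\Delta\xi\|_{\sigma,\nu}^2+2\langle\Delta\nabla F(x),\Delta x\rangle . \tag{A2}$$

The last term is nonnegative, so $T_{\sigma,\nu}$ is firmly nonexpansive in its own norm.

**Lemma 7.** *Under (8), $\|T_{\sigma,\nu}\xi\|_{\sigma,\nu}\le\frac14\|\xi\|_{\sigma,\nu}$.*

*Proof.* Let $D=\langle\nabla F(x),x\rangle$. By (5) and $\nabla F(0)=0$, we have $\|\nabla F(x)\|^2\le4D$ and $\alpha q(x)\le D$. Then (A1) gives $\|y'\|^2\le4D$ and

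$$\delta\|z'\|^2\le q(z')\le2q(x)+2q(x-z')\le 2D/\alpha+8\|y'-y\|^2/\nu^2 .$$

With (8), these bounds yield

$$\|\xi'\|_{\sigma,\nu}^2\le\tfrac18D+\tfrac1{256}\|\xi'-\xi\|_{\sigma,\nu}^2.$$

By (A2), applied to $\xi$ and $0$, this is at most $\frac1{16}\|\xi\|_{\sigma,\nu}^2$. ∎

**Lemma 8.** *The iterates (9) satisfy $\|\xi^t-T_{\sigma,\nu}\xi^0\|_{\sigma,\nu}\le(1-\theta)^t\|\xi^0\|_{\sigma,\nu}$.*

*Proof.* Put $\rho=\sqrt{\sigma\nu}$, so that $\rho\theta=\sigma$ and $\rho/\theta=\nu$. By (A1), $T_{\sigma,\nu}\xi^0$ is a fixed point of (9). Since $\|\cdot\|_{\sigma,\nu}^2=\theta\|\cdot\|_{\rho,\rho}^2$, the map $T_\rho$ is nonexpansive in $\|\cdot\|_{\sigma,\nu}$. So (9) contracts by the factor $1-\theta$. Finally, (A2) gives $\|\xi^0-T_{\sigma,\nu}\xi^0\|_{\sigma,\nu}\le\|\xi^0\|_{\sigma,\nu}$. ∎

We next analyze (10) with exact inner maps. Fix $\xi^0=(z^0,y^0)$ and $2\sigma\le\rho<\nu$. Let $\mu=\sigma\rho/(\rho-\sigma)$, which lies in $[\sigma,\rho]$. Define

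$$
\begin{aligned}
Y(z)&=(1-\rho/\nu)[T_{\rho,\nu}(z,y^0)]_y+(\rho/\nu)y^0,\\
Z(y)&=(1-\sigma/\rho)[T_{\sigma,\rho}(z^0,y)]_z+(\sigma/\rho)z^0,\\
\Phi(z)&=\frac\mu2\|z-z^0\|^2+\min_x\Big\{F(x)+\langle y^0,x\rangle+\frac\rho2\|Bx-z\|^2+\frac\nu2\|B^\perp x\|^2\Big\}.
\end{aligned}
$$

**Lemma 9.** *Let $K(\rho)\le K$ and $\eta=\alpha/K$. Then $\sigma I\preceq\nabla^2\Phi\preceq2\rho I$. The minimizer $\bar z$ of $\Phi$ is a convex combination of $z^0$ and $[T_{\sigma,\nu}\xi^0]_z$, and $T_{\rho,\nu}(\bar z,y^0)=T_{\sigma,\nu}\xi^0$. Moreover, the point $z^+=(1-\eta)z+\eta Z(Y(z))$ satisfies*

$$\Phi(z^+)-\Phi(\bar z)\le(1-\eta)\big(\Phi(z)-\Phi(\bar z)\big).$$

*Proof.* For $y\in\mathcal Z^\perp$ let

$$\Psi_y(z)=\frac\mu2\|z-z^0\|^2+\min_x\Big\{F(x)+\langle y,x\rangle+\frac\rho2\|x-z\|^2\Big\}-\frac{\|y-y^0\|^2}{2(\nu-\rho)} .$$

*Minimizers.* For fixed $x$, the minimum over $z$ of $\mu\|z-z^0\|^2+\rho\|Bx-z\|^2$ equals $\sigma\|Bx-z^0\|^2$. It is attained at $z=(1-\sigma/\rho)Bx+(\sigma/\rho)z^0$. Minimizing first over $z$ therefore turns $\Phi$ into problem (7) for $T_{\sigma,\nu}\xi^0$, with the same optimal $x$. This proves the claims about $\bar z$. The same computation shows that $Z(y)$ minimizes $\Psi_y$.

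*A touching lower bound.* For every $x$,

$$\langle y-y^0,x\rangle-\frac{\|y-y^0\|^2}{2(\nu-\rho)}\le\frac{\nu-\rho}2\|B^\perp x\|^2 ,$$

so $\Psi_y\le\Phi$. If $x$ attains the minimum in $\Phi(z)$, then $Y(z)=y^0+(\nu-\rho)B^\perp x$. For this $y$ the last display is an equality, and $x$ also satisfies the optimality condition in $\Psi_y(z)$. Thus $\Psi_{Y(z)}$ touches $\Phi$ from below at $z$, and the two functions have the same gradient there.

*Curvature.* By the implicit function theorem, both functions are $C^2$, and their Hessian forms are obtained by partially minimizing the joint Hessian forms. Put $M(v)=\mu\|v\|^2+\alpha\tilde E_\rho(v)$. By (5),

$$\nabla^2\Psi_y[v,v]=\mu\|v\|^2+\min_u\big\{\nabla^2F[u,u]+\rho\|u-v\|^2\big\}\ge M(v).$$

In the corresponding formula for $\Phi$, restricting $u$ to $\mathcal Z$ gives

$$\mu\|v\|^2\le\nabla^2\Phi[v,v]\le\mu\|v\|^2+E_\rho(v)\le M(v)/\eta .$$

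The last inequality is where the defect enters. Since $E_\rho(v)\le\rho\|v\|^2$, the stated bounds on $\nabla^2\Phi$ follow.

*Descent.* Let $v=Z(Y(z))-z$. Since $z+v$ minimizes $\Psi_{Y(z)}$, and $\Psi_{Y(z)}\le\Phi$, we have

$$\Phi(\bar z)\ge\Psi_{Y(z)}(z+v)\ge\Phi(z)+\langle\nabla\Phi(z),v\rangle+\tfrac12M(v).$$

Therefore

$$\Phi(z+\eta v)\le\Phi(z)+\eta\big(\langle\nabla\Phi(z),v\rangle+\tfrac12M(v)\big)\le\Phi(z)-\eta\big(\Phi(z)-\Phi(\bar z)\big).\qquad∎$$

*Proof of Theorem 1.* The recursion has depth at most $h$, and each call of type 2 makes $2r+1$ calls. This gives the iteration count.

To control the errors, write $|\xi|=\|\xi\|_{1,1}$. For $\sigma,\nu$ on the ladder, we have $P^{-1/2}|\xi|\le\|\xi\|_{\sigma,\nu}\le P^{1/2}|\xi|$. Hence $T_{\sigma,\nu}$ is $P$-Lipschitz for $|\cdot|$. We prove by induction on $s=0,\dots,h$ that

$$|N_{ij}\xi-T_{\rho_i,\rho_j}\xi|\le\epsilon_s|\xi|\quad\text{whenever }j-i\le2^s,\qquad\text{where }\epsilon_s=P^{5(s-h)-3}. \tag{A3}$$

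The choice of $r$ gives $e^{-\eta r/4}\le\epsilon_0/P$. If $j=i+1$, Lemma 8 bounds the left side of (A3) by $Pe^{-r}|\xi|\le\epsilon_0|\xi|$.

Now suppose that both inner maps in (10) satisfy (A3) with $\epsilon=\epsilon_{s-1}\le P^{-8}$. Let $R=|\xi^0|$. In one pass through (10), the computed $y$ satisfies

$$\|y-Y(z)\|\le\epsilon(\|z\|+R),\qquad\|y\|\le2P(\|z\|+R).$$

Consequently

$$\|\hat z-Z(Y(z))\|\le\epsilon(R+\|y\|)+P\|y-Y(z)\|\le4P\epsilon(\|z\|+R).$$

Let $U(z)=\sqrt{2(\Phi(z)-\Phi(\bar z))}$. By Lemma 9, $\|z-\bar z\|\le\sqrt P\,U(z)$ and $\|\nabla\Phi\|^2\le2PU^2$. The second inequality shows that $U$ is $\sqrt{2P}$-Lipschitz. Also $\|\bar z\|\le PR$, so $\|z\|+R\le\sqrt P\,U(z)+2PR$.

An exact pass multiplies $U$ by at most $\sqrt{1-\eta}\le1-\eta/2$. For the computed pass we obtain

$$U_{\rm new}\le\Big(1-\frac\eta2\Big)U+4\sqrt2\,P^{3/2}\eta\epsilon\big(\sqrt P\,U+2PR\big)\le\Big(1-\frac\eta4\Big)U+12P^{5/2}\eta\epsilon R .$$

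Initially $U(z^0)\le3P^{3/2}R$. After $r$ passes we thus have $U\le51P^{5/2}\epsilon R$, and $\|z-\bar z\|\le51P^3\epsilon R\le R$.

The returned state $N_{bj}(z,y^0)$ therefore differs from $T_{\rho,\nu}(\bar z,y^0)=T_{\sigma,\nu}\xi^0$ by at most

$$P\|z-\bar z\|+\epsilon(\|z\|+R)\le(51P^4+3P)\,\epsilon R\le P^5\epsilon R,$$

because $P\ge64$. This proves (A3).

At $s=h$ we get $\|N_{0J}\xi-T_{\rho_0,\rho_J}\xi\|_{\rho_0,\rho_J}\le P^{-2}\|\xi\|_{\rho_0,\rho_J}$. Together with Lemma 7, this shows that the error is halved. ∎

## Appendix B: Proof of Theorem 2

We first recall that $\delta\ge1/(2m^2)$. Indeed, if $\sum_id_iz_i=0$, then

$$\max_iz_i^2\le(\max_i z_i-\min_i z_i)^2\le m\,z^\top Lz,$$

by Cauchy–Schwarz along a path. Hence $z^\top\mathcal Dz\le2m^2z^\top Lz$.

In the three lemmas below we fix $\rho$ with $\delta\le\rho<1$. In particular $\rho\ge m^{-3}$. Let

$$\Gamma=(L+\rho\mathcal D)^{-1}=\sum_{t\ge0}(1+\rho)^{-t-1}\mathcal W^t\mathcal D^{-1}. \tag{B1}$$

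This matrix is symmetric, has positive entries, and satisfies

$$\rho\sum_v\Gamma_{uv}d_v=1\qquad\text{for all }u. \tag{B2}$$

Thus $\Gamma_{uv}\le1/\rho\le m^3$. Call an ordered pair $(u,v)$ *significant* if $u\ne v$ and $\Gamma_{uv}\ge m^{-8}$.

**Lemma 10.** *For every $z$,*

$$E_\rho(z)\le\sum_{(u,v)\ \rm significant}\rho^2d_ud_v\Gamma_{uv}(z_u-z_v)^2 .$$

*Proof.* Carrying out the minimization and using (B2), we find

$$E_\rho(z)=\rho z^\top\mathcal Dz-\rho^2z^\top\mathcal D\Gamma\mathcal Dz=\frac12\sum_{u,v}\rho^2d_ud_v\Gamma_{uv}(z_u-z_v)^2 .$$

We may assume $\sum_id_iz_i=0$. Then $E_\rho(z)\ge\frac{\rho\delta}{\rho+\delta}\|z\|^2\ge\|z\|^2/(4m^2)$. The pairs that are not significant contribute at most $m^{-8}\cdot2m\|z\|^2\le8m^{-5}E_\rho(z)$. This is less than half of the total. ∎

For an edge $e=(i,j)$ define

$$\beta_e^{uv}=\frac{\Gamma_{ui}\Gamma_{vj}+\Gamma_{uj}\Gamma_{vi}}{2\Gamma_{uv}} .$$

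These numbers divide each edge among all pairs, since (B2) gives

$$\sum_{u,v}\rho^2d_ud_v\Gamma_{uv}\,\beta_e^{uv}=1 . \tag{B3}$$

The next lemma connects each significant pair within its allowance.

**Lemma 11.** *For each significant pair $(u,v)$ there are numbers $R_e^{uv}\ge\sqrt\rho$ and a random simple path $\pi$ from $u$ to $v$ such that*

$$|\pi|\le\frac{2\ell}{\sqrt\rho},\qquad\sum_{e\in\pi}R_e^{uv}\le3\ell,\qquad\frac{\Pr(e\in\pi)}{R_e^{uv}}\le2\beta_e^{uv}\quad\text{for every }e .$$

*Proof.* We drop the superscripts. Along each edge, send from $i$ to $j$ the flow

$$\mathcal J_{ij}=\frac{\Gamma_{ui}\Gamma_{vj}-\Gamma_{uj}\Gamma_{vi}}{\Gamma_{uv}} .$$

The identity $\mathcal A\Gamma=(1+\rho)\mathcal D\Gamma-I$ shows that the net outflow is $1$ at $u$, $-1$ at $v$, and $0$ elsewhere.

Let $\psi_i=\ln(\Gamma_{ui}/\Gamma_{vi})$. The sign of $\mathcal J_{ij}$ is that of $\psi_i-\psi_j$, so the flow is acyclic. It therefore decomposes into simple paths from $u$ to $v$, along which $\psi$ strictly decreases. This gives a random path with $\Pr(e\in\pi)=|\mathcal J_e|$.

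Put $r_e=|\psi_i-\psi_j|$. Along every such path,

$$\sum_{e\in\pi}r_e=\psi_u-\psi_v=\ln\frac{\Gamma_{uu}\Gamma_{vv}}{\Gamma_{uv}^2}\le22\ln m=\ell .$$

The logarithmic mean of two positive numbers is at most their arithmetic mean, so $|\mathcal J_e|\le\beta_er_e$. By Cauchy–Schwarz, $|\pi|^2\le\ell\sum_{e\in\pi}1/r_e$. Hence

$$\mathbb E|\pi|^2\le\ell\sum_e\beta_e=\frac\ell2\,\frac{(\Gamma\mathcal A\Gamma)_{uv}}{\Gamma_{uv}} . \tag{B4}$$

By (B1), $\Gamma\mathcal A\Gamma=\sum_t t(1+\rho)^{-t-1}\mathcal W^t\mathcal D^{-1}$. The last ratio in (B4) is thus the mean $\bar t$ of $t$ under the probabilities $(1+\rho)^{-t-1}(\mathcal W^t\mathcal D^{-1})_{uv}/\Gamma_{uv}$. Let $\Gamma'$ be the matrix (B1) for the penalty $\rho/2$. Jensen's inequality gives

$$\Big(\frac{1+\rho}{1+\rho/2}\Big)^{\bar t+1}\le\frac{\Gamma'_{uv}}{\Gamma_{uv}}\le2m^3\cdot m^8\le m^{12}.$$

The logarithm of the base is at least $\rho/4$, so $\bar t\le48\ln m/\rho\le4\ell/\rho$. By (B4), $\mathbb E|\pi|^2\le2\ell^2/\rho$.

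By Markov's inequality, $|\pi|\le2\ell/\sqrt\rho$ with probability at least $1/2$. Condition on this event, which at most doubles each $\Pr(e\in\pi)$, and set $R_e=r_e+\sqrt\rho$. ∎

A *piece* $a$ is a tree in $\mathcal G$ with at least one edge, with positive shares and nonnegative weights. It need not satisfy (4). Its envelope is

$$\operatorname{env}_a(z)=\min_{x_a}\Big\{q_a(x_a)+\rho\sum_iw_{ai}(x_{ai}-z_i)^2\Big\}.$$

For a splitting, $\tilde E_\rho=\sum_a\operatorname{env}_a$.

We will use the following case of the matrix Chernoff bound [26, Theorem 1.1]. Let $X_1,X_2,\dots$ be finitely many independent positive semidefinite $n\times n$ random matrices, with $\sum\mathbb EX_i=I$ and $\|X_i\|\le1/M$. Then

$$\Pr\Big(\tfrac12I\preceq\sum_iX_i\preceq2I\Big)\ge1-2ne^{-M/8}. \tag{B5}$$

Deterministic summands need not obey the norm bound, since they can be cut into small parts.

**Lemma 12.** *There is a family of pieces with the following properties.*

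*(a) Each piece has at most $3\ell/\sqrt\rho$ edges, and together they have at most $100\,\ell^2m$ edges.*

*(b) The shares of each edge sum to at most $14$, and the weights at each vertex $i$ sum to at most $5d_i$.*

*(c) $E_\rho\le24\,\ell\sum_a\operatorname{env}_a$.*

*Proof.* **Segments.** Take a closed walk that traverses every edge exactly twice. It has $2m$ positions, and vertex $i$ occupies $d_i$ of them. For positions $p,p'$, we write $z_p$ and $\Gamma_{pp'}$ for the values at the corresponding vertices.

Let $s=\lfloor\rho^{-1/2}\rfloor\ge\frac12\rho^{-1/2}$. Cut the walk into $n=\lceil2m/s\rceil$ segments of at most $s$ consecutive positions. Since $2m\sqrt\rho\ge1$, we have $n\le6m\sqrt\rho$. Each segment $S$ traces a connected subgraph $\mathcal G_S$ with fewer than $s$ edges. Each edge lies in at most two of these subgraphs.

Let $\bar z_S$ be the mean of $z_p$ over $p\in S$, and let

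$$V(z)=\sum_S\sum_{p\in S}(z_p-\bar z_S)^2.$$

**Candidates.** A candidate is a triple $\kappa=(p,p',\pi)$. Here $p$ and $p'$ lie in different segments $S$ and $S'$, their vertices form a significant pair, and $\pi$ is a possible value of the path in Lemma 11 for that pair. Write $R_e^\kappa$ for the corresponding numbers, and put $g_\kappa=\rho^2\Gamma_{pp'}\Pr(\pi)$.

Let $b_\kappa\in\mathbb R^n$ be the difference of the unit vectors of $S$ and $S'$, and let $H=\sum_\kappa g_\kappa b_\kappa b_\kappa^\top$. By (B2), $\sum_{p'}\rho^2\Gamma_{pp'}=\rho$. Together with Lemma 11 and (B3), this gives

$$\sum_\kappa g_\kappa\le2m\rho,\qquad H_{SS}\le2\rho|S|,\qquad\sum_{\kappa:\,e\in\pi}\frac{g_\kappa}{R_e^\kappa}\le2 . \tag{B6}$$

Write the sum in Lemma 10 over pairs of positions, and use

$$(z_p-z_{p'})^2\le3(z_p-\bar z_S)^2+3(\bar z_S-\bar z_{S'})^2+3(\bar z_{S'}-z_{p'})^2.$$

We obtain

$$E_\rho(z)\le3\,\bar z^\top H\bar z+6\rho V(z). \tag{B7}$$

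**Sampling.** Keep each candidate independently with probability

$$\omega_\kappa=\min\Big\{1,\ 2\ell\,g_\kappa\big(b_\kappa^\top H^+b_\kappa+\rho^{-1/2}\big)\Big\},$$

where $H^+$ is the pseudoinverse. Put $\tilde g_\kappa=g_\kappa/\omega_\kappa$ if $\kappa$ is kept, and $\tilde g_\kappa=0$ otherwise. Let $\tilde H=\sum_\kappa\tilde g_\kappa b_\kappa b_\kappa^\top$. We claim that, with positive probability,

$$\tfrac12H\preceq\tilde H\preceq2H,\qquad\sum_{\kappa:\,e\in\pi}\frac{\tilde g_\kappa}{R_e^\kappa}\le4\ \text{ for all }e,\qquad\#\{\text{kept candidates}\}\le32\,\ell m\sqrt\rho . \tag{B8}$$

If $\omega_\kappa<1$, then $\tilde g_\kappa b_\kappa^\top H^+b_\kappa$ and $\tilde g_\kappa/R_e^\kappa$ are both at most $1/(2\ell)$. For the first property, apply (B5) with $M=2\ell$ to the matrices $\tilde g_\kappa(H^+)^{1/2}b_\kappa b_\kappa^\top(H^+)^{1/2}$ on the range of $H$. For the second, apply the scalar case to each edge, after adding a constant that makes the mean exactly $2$ and dividing by $2$.

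Since $n\le2m$, these two properties fail with probability at most $6me^{-\ell/4}=6m^{-9/2}<0.3$.

Finally, $\sum_\kappa g_\kappa b_\kappa^\top H^+b_\kappa=\operatorname{rank}H\le n$. The expected number of kept candidates is therefore at most $2\ell(n+2m\sqrt\rho)\le16\,\ell m\sqrt\rho$. The third property fails with probability at most $1/2$. This proves the claim, and we fix an outcome satisfying (B8).

**Segment pieces.** For each segment $S$ with at least two positions, take a spanning tree of $\mathcal G_S$. Give its edges share $1$, and put weight $1$ at each position of $S$. Weights at the same vertex are added.

For any $x$ on this tree, Cauchy–Schwarz gives $(x_p-\bar x_S)^2\le s\,q_a(x)$. Since $\rho s^2\le1$,

$$\rho\sum_{p\in S}(z_p-\bar z_S)^2\le\rho\sum_{p\in S}(z_p-\bar x_S)^2\le2\rho\sum_{p\in S}(z_p-x_p)^2+2q_a(x).$$

Segments with one position contribute nothing to $V$. Therefore

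$$\rho V(z)\le2\sum_{\text{segment pieces}}\operatorname{env}_a(z). \tag{B9}$$

**Link pieces.** For each kept candidate $\kappa$, take any spanning tree of the connected graph $\mathcal G_S\cup\pi\cup\mathcal G_{S'}$. Give an edge of this tree the share $\tilde g_\kappa/R_e^\kappa$ if it lies on $\pi$, and $\tilde g_\kappa/\sqrt\rho$ otherwise. Put weight $\tilde g_\kappa/(\rho|S|)$ at each position of $S$, and weight $\tilde g_\kappa/(\rho|S'|)$ at each position of $S'$.

The reciprocals of the shares sum to at most $(3\ell+2s\sqrt\rho)/\tilde g_\kappa\le(3\ell+2)/\tilde g_\kappa$. For any $x$ on the tree, Cauchy–Schwarz and Jensen's inequality give

$$q_a(x)\ge\frac{\tilde g_\kappa}{3\ell+2}(\bar x_S-\bar x_{S'})^2,$$

$$\rho\sum_iw_{ai}(x_i-z_i)^2\ge\tilde g_\kappa(\bar x_S-\bar z_S)^2+\tilde g_\kappa(\bar x_{S'}-\bar z_{S'})^2 .$$

Combining the three terms as resistors in series, and using $3\ell+4\le4\ell$, we get

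$$\operatorname{env}_a(z)\ge\frac{\tilde g_\kappa}{4\ell}(\bar z_S-\bar z_{S'})^2 . \tag{B10}$$

**Verification.** Property (c) follows from (B7), $H\preceq2\tilde H$, (B9) and (B10).

For (a), every piece has at most $2s+2\ell/\sqrt\rho\le3\ell/\sqrt\rho$ edges. By (B8), the total is at most $2m+96\,\ell^2m\le100\,\ell^2m$.

For (b), the sum of $\tilde g_\kappa$ over the candidates with an end in $S$ equals $\tilde H_{SS}$, which is at most $4\rho|S|$ by (B6) and (B8). Each position thus receives weight at most $4$ from link pieces and at most $1$ from its segment piece.

An edge receives share at most $2$ from segment pieces, and at most $4$ from the link pieces in which it lies on the path. From the other link pieces it receives at most $\tilde H_{SS}/\sqrt\rho\le4$ for each of the at most two segments that contain it. The total is at most $14$. ∎

*Proof of Theorem 2.* Apply Lemma 12 at every power of two $\rho\in[\underline\rho,1)$. Such a $\rho$ satisfies $\rho\ge\delta$ and $3\ell/\sqrt\rho\le k$. There are at most $\log_2(2m^2)\le\ell$ of these scales.

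Take all the resulting pieces, and multiply their shares and weights by $1/(15\ell)$. This multiplies their envelopes by the same factor. Each edge now has total share at most $14/15$, and each vertex $i$ has total weight at most $d_i/3$.

We complete the family to a splitting in three steps. First, add one single-edge agent per edge, holding the unused share. Second, increase each $w_{ai}$ by half the total share of the edges of $a$ at $i$. This adds exactly $d_i/2$ at vertex $i$, and makes all weights positive. Third, give the remaining weight at $i$ to any single-edge agent at $i$.

The result satisfies (4). Its width is at most $k$, and its size is at most $100\,\ell^3m+m$. Adding agents and increasing weights can only increase $\tilde E_\rho$. Hence $K(\rho)\le24\cdot15\,\ell^2=360\,\ell^2$ at each scale used.

For $\rho\ge1$, (5) gives

$$\tilde E_\rho(z)=\langle z,\rho Q(\rho I+Q)^{-1}z\rangle\ge\frac\rho{\rho+4}\,q(z)\ge\frac15E_\rho(z).$$

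For any other $\rho\ge\underline\rho$, choose a power of two $\rho'\le1$ with $\rho\le\rho'\le2\rho$. Then

$$E_\rho\le E_{\rho'}\le360\,\ell^2\tilde E_{\rho'}\le720\,\ell^2\tilde E_\rho.\qquad∎$$

## Appendix C: Proof of Theorems 3 and 4

Since $\delta\le2$, we have $\underline\rho\ge\delta/2$. We also have $\underline\rho\ge1/k^2$.

*Proof of Theorem 3.* Let $\rho_0=\alpha\delta/32$, and let $\rho_1$ be the smallest power of two that is at least $\underline\rho$. Continue by doubling until $\rho_J=64$. By Theorem 2, the hypotheses of Theorem 1 hold with $K=720\,\ell^2$.

We have $J\le7+\log_2(1/\underline\rho)$. This gives both $h=O(\log_2\log_24k)$ and $h=O(\ell)$. Also $P\le64m^2/\alpha$, so $2r+1\le(\ell/\alpha)^{O(1)}$.

All ratios on the ladder equal $2$, except the first, which satisfies

$$\sqrt{\rho_1/\rho_0}\le\frac8{\sqrt\alpha}\max\Big\{1,\frac{3\ell}{k\sqrt\delta}\Big\}.$$

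Substituting these bounds into Theorem 1 gives (11). ∎

*Proof of Theorem 4.* The mean is preserved, as shown in Appendix A, so we may take it to be zero. Let $(z',y')=T_{\sigma,\nu}(z,0)$. Here $\nabla F(x)=Qx$. Taking the inner product of (A1) with $x$ gives

$$\sigma\langle z-z',z'\rangle=q(x)+\nu\|x-z'\|^2\ge\tilde E_\nu(z')\ge\frac1K\,\frac{\nu\delta}{\nu+\delta}\|z'\|^2\ge3\sigma\|z'\|^2 .$$

Hence $\|z'\|\le\|z\|/4$. By Lemma 8, after $t\ge2\sqrt{\nu/\sigma}$ iterations we have $\|z^t-z'\|\le e^{-2}\|z\|$. Thus $\|z^t\|\le\|z\|/2$. The bound on the number of iterations follows from the definition of $\underline\rho$. ∎

## Appendix D: Proof of Theorems 5 and 6

*Proof of Theorem 5.* Let $z_i=1$ on the vertices whose first coordinate lies in $\{0,\dots,n/2-1\}$, and $z_i=-1$ on the other half. Let $y=0$.

We claim that, during the first $t$ iterations, no variable changes at a vertex whose distance from the opposite half exceeds $kt$. Suppose this holds for $t$, and let $i$ be at distance more than $k(t+1)$. Every agent containing $i$ has at most $k$ edges, so it sees a constant $z$ and a zero multiplier. It returns that constant, and (6) leaves the variables at $i$ unchanged. Affine combinations also leave them unchanged. The claim follows by induction.

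If $kt\le n/8$, at least a quarter of all vertices still have value $1$, and at least a quarter have value $-1$. The distance to consensus is then at least $1/\sqrt2$ times its initial value.

Finally, $\delta=(1-\cos(2\pi/n))/d\ge8/(dn^2)$. Hence $n/(8k)\ge1/(k\sqrt{8d\delta})$. ∎

*Proof of Theorem 6.* We measure states in $\|\cdot\|_{\rho,\rho}$. By (A2), the over-relaxed map is nonexpansive, so its step lengths do not increase. In $t$ iterations the state moves by at most $2t\|T_\rho\xi-\xi\|_{\rho,\rho}$. It therefore suffices to find a state with nonzero error such that

$$\frac{\|T_\rho\xi-\xi\|_{\rho,\rho}}{\operatorname{err}_{\rho,\rho}(\xi)}\le\frac g2\sqrt{d\delta}. \tag{D1}$$

For problem (1), the fixed points have constant $z$ and $y=0$. Moreover, (6) gives

$$\|T_\rho\xi-\xi\|_{\rho,\rho}=\sqrt\rho\,\|(\rho I+Q)^{-1}(Qz+y)\| .$$

We construct two states.

For the first, let $z\in\mathcal Z$ be an eigenvector of $I-\mathcal W$ with eigenvalue $\delta$, so that $BQz=\delta z$. Let $y=-B^\perp Qz$. Then $Qz+y=\delta z$, and the ratio in (D1) is at most $\delta/\rho$.

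For the second, orient the cycle cyclically, and define $u$ by

$$\langle u,x\rangle=\sum_a\ \sum_{e=(i,j)\in\mathcal E_a\text{ on the cycle}}c_{ae}(x_{ai}-x_{aj}).$$

This functional vanishes on $\mathcal Z$, and $\langle u,x\rangle^2\le g\,q(x)$. Hence $u$ belongs to $\mathcal Y=\mathcal Z^\perp\cap\operatorname{range}Q$, and $\langle u,Q^+u\rangle\le g$.

Set $c_{ae}=0$ for $e\notin\mathcal E_a$. Then $\sum_iw_{ai}|u_{ai}|$ is the total variation of $e\mapsto c_{ae}$ around the cycle. A tree omits some edge of the cycle, so this variation is at least $2c_{ae_0}$ for any fixed edge $e_0$ of the cycle. Summing over the agents gives $\sum_{a,i}w_{ai}|u_{ai}|\ge2$. The total weight at the vertices of the cycle is at most $gd$, so Cauchy–Schwarz gives $\|u\|^2\ge4/(gd)$.

It follows that the compression of $Q^+$ to $\mathcal Y$ has an eigenvalue $\lambda\le g^2d/4$. Let $y$ be a corresponding eigenvector. Then $Q^+y-\lambda y$ lies in $\mathcal Y^\perp=\mathcal Z+\ker Q$. Write it as $-z+v$, with $z\in\mathcal Z$ and $Qv=0$.

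Applying $Q$ gives $Qz+y=\lambda Qy$. For this state the numerator in (D1) is at most $\sqrt\rho\,\lambda\|y\|$, and the error is at least $\|y\|/\sqrt\rho$. The ratio is thus at most $\rho\lambda$.

The smaller of the two ratios is at most $\sqrt{\delta\lambda}\le\frac g2\sqrt{d\delta}$, which proves (D1). ∎

## References

[1] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein, *Distributed optimization and statistical learning via the alternating direction method of multipliers*, Found. Trends Mach. Learn. 3 (2011).

[2] G. França and J. Bento, *How is distributed ADMM affected by network topology?*, arXiv:1710.00889.

[3] G. França and J. Bento, *Markov chain lifting and distributed ADMM*, IEEE Signal Process. Lett. 24 (2017).

[4] G. França and J. Bento, *Distributed optimization, averaging via ADMM, and network topology*, Proc. IEEE 108 (2020).

[5] W. Shi, Q. Ling, K. Yuan, G. Wu and W. Yin, *On the linear convergence of the ADMM in decentralized consensus optimization*, IEEE Trans. Signal Process. 62 (2014).

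[6] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas–Rachford splitting and ADMM*, IEEE Trans. Automat. Control 62 (2017).

[7] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié, *Optimal algorithms for smooth and strongly convex distributed optimization in networks*, ICML (2017).

[8] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NIPS (2016).

[9] F. Iutzeler, P. Bianchi, P. Ciblat and W. Hachem, *Explicit convergence rate of a distributed alternating direction method of multipliers*, IEEE Trans. Automat. Control 61 (2016).

[10] M. Ma, A. N. Nikolakopoulos and G. B. Giannakis, *Fast decentralized optimization over networks*, arXiv:1804.02425.

[11] F. Yu, Y. Yang and T. Zhang, *An algorithm for graph-fused lasso based on graph decomposition*, arXiv:1908.02370.

[12] K. Sun, B. Wu, K. Yuan and W. Yin, *Automating reformulation for parallel ADMM*, arXiv:2603.19417.

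[13] M. J. Wainwright, T. S. Jaakkola and A. S. Willsky, *MAP estimation via agreement on trees: message-passing and linear programming*, IEEE Trans. Inform. Theory 51 (2005).

[14] D. W. Peaceman and H. H. Rachford, *The numerical solution of parabolic and elliptic differential equations*, J. Soc. Indust. Appl. Math. 3 (1955).

[15] G. Birkhoff and R. S. Varga, *Implicit alternating direction methods*, Trans. Amer. Math. Soc. 92 (1959).

[16] O. B. Widlund, *On the rate of convergence of an alternating direction implicit method in a noncommutative case*, Math. Comp. 20 (1966).

[17] F. Bénézit, A. G. Dimakis, P. Thiran and M. Vetterli, *Order-optimal consensus through randomized path averaging*, IEEE Trans. Inform. Theory 56 (2010).

[18] D. A. Spielman and S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl. 35 (2014).

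[19] R. Peng and D. A. Spielman, *An efficient parallel solver for SDD linear systems*, STOC (2014).

[20] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun and M. Ye, *Minor sparsifiers and the distributed Laplacian paradigm*, FOCS (2021).

[21] F. Chen, L. Lovász and I. Pak, *Lifting Markov chains to speed up mixing*, STOC (1999).

[22] E. G. Boman and B. Hendrickson, *Support theory for preconditioning*, SIAM J. Matrix Anal. Appl. 25 (2003).

[23] N. Th. Varopoulos, *Long range estimates for Markov chains*, and T. K. Carne, *A transmutation formula for Markov chains*, both in Bull. Sci. Math. 109 (1985).

[24] K. Ball, *Markov chains, Riesz transforms and Lipschitz maps*, Geom. Funct. Anal. 2 (1992).

[25] D. A. Spielman and N. Srivastava, *Graph sparsification by effective resistances*, SIAM J. Comput. 40 (2011).

[26] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).

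[27] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res. 1 (1976).

[28] J. E. Spingarn, *Partial inverse of a monotone operator*, Appl. Math. Optim. 10 (1983).

[29] F. J. Aragón Artacho, R. Campoy and M. K. Tam, *Strengthened splitting methods for computing resolvents*, arXiv:2011.01796.

[30] J. Hofbauer and S. Sorin, *Best response dynamics for continuous zero-sum games*, Discrete Contin. Dyn. Syst. Ser. B 6 (2006).

[31] O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods I*, Numer. Math. 56 (1989).

[32] G. Pisier, *Interpolation between $H^p$ spaces and non-commutative generalizations I*, Pacific J. Math. 155 (1992).
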